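\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\Kr}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\sF}{\mathsf F}
\newcommand{\sW}{\mathsf W}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\bf The QR algorithm with Rayleigh, Wilkinson\\
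or Francis shifts is not generally convergent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small
{\bf Abstract.}
We prove that the QR algorithm, run in exact arithmetic and without
exceptional shifts, fails to converge on a nonempty open set of complex
$N\times N$ matrices. This holds for the Rayleigh shift when $N\ge5$,
for the Wilkinson shift when $N\ge6$, and for the $k$-fold Francis shift
when $k\ge2$ and $N\ge3k$. The open sets contain real matrices. It follows
that, for all sufficiently small deflation tolerances, these algorithms
have infinite average cost on real and on complex Gaussian matrices.
The case $k=2$ answers a question of Armentano, Beltr\'an, B\"urgisser,
Cucker and Shub. The proofs use no machine computation.}
\end{quote}
\medskip

\hfill\begin{minipage}{6.2cm}
{\small{\em But there is still no global convergence proof [\dots]}

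\hfill J.~Demmel~\cite[p.~139]{Demmel}}
\end{minipage}
\bigskip

\section{Introduction}

\subsection{The problem}

For more than sixty years, the eigenvalues of dense matrices have been
computed by the QR algorithm with shifts~\cite{Francis}. The shifts are
read off the lower right corner of the current iterate. The Rayleigh
shift is the last diagonal entry. The Wilkinson shift, the usual choice
for complex matrices, is one eigenvalue of the trailing $2\times2$
block. The Francis shift, the usual choice for real matrices, takes both
eigenvalues of that block, and its multishift
version~\cite{BaiDemmel} takes all those of the trailing $k\times k$
block.

The lack of a convergence proof for these methods led B\"urgisser and
Cucker~\cite{BC} to design a different algorithm, based on homotopy
continuation. Their algorithm halts on almost every complex matrix, and
its average cost is polynomial. One would like to know whether QR has the
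same two properties. Inputs on which it stalls have long been known; the
cyclic permutation matrix is the standard example. But a set of bad inputs of measure
zero would be compatible with both properties. In the expanded version
of~\cite{BC}, Armentano, Beltr\'an, B\"urgisser, Cucker and
Shub~\cite[\S1.1]{ABBCS} accordingly list as open whether the Francis
double shift converges generally, on real or on complex matrices, and what
its average cost is.

We answer these questions for all the shifts above.

\begin{quote}
{\sl For the Rayleigh shift in dimension at least $5$, the Wilkinson shift
in dimension at least $6$, and the $k$-fold Francis shift in dimension at
least $3k$ $(k\ge2)$, there is an open set of complex matrices, containing
real ones, on which the exact QR iteration with that shift does not
converge.}
\end{quote}

The precise statement is Theorem~\ref{thm:main}.

\subsection{A few words on convergence}

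In the spirit of Smale~\cite{Smale85}, we call an iteration
{\em generally convergent} when it converges on an open dense set of
inputs. One may ask instead for a set of full measure. An open set of
failures rules out both.

For QR, to converge is to {\em deflate}: some subdiagonal entries of the
iterates become negligible, so that the matrix splits into small blocks.
On our open sets the last $n-1$ subdiagonal entries stay bounded away from
zero for all time, where $n$ is $5$, $6$ or $3k$, respectively. The reason
is that the iteration is captured by an attracting cycle.

\subsection{A few words on complexity}

A Gaussian measure gives positive mass to every nonempty open set. Hence
the algorithms above run forever with positive probability once the
deflation tolerance is small enough, and their average cost is infinite
(Corollary~\ref{cor:cost}). No analogue of the average cost theorems
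of~\cite{BC,ABBCS} can hold for them. We give no lower bound on the
probability of failure. It may well be tiny, and nothing here conflicts
with the excellent practical record of QR.

\subsection{A few words on exceptional shifts}

Implementations interrupt a stalled iteration with ad hoc shifts. For the
Rayleigh and Francis rules in dimension $n$, we show that a fixed finite
list of such steps, of the customary kind, does not restore general
convergence (Theorem~\ref{thm:exc}). We prove nothing about exceptional
steps that recur forever, as in current versions of LAPACK, nor about
random shifts, balancing or aggressive early deflation. Arithmetic is
exact throughout.

\subsection{Previous and related work}

Convergence theorems for the classical shifts concern normal matrices.
Wilkinson~\cite{Wilkinson} treated the symmetric tridiagonal case,
Parlett~\cite{Parlett} the Rayleigh quotient iteration on normal matrices,
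and Batterson~\cite{Batterson} the Francis shift on real normal matrices.

The closest predecessor of our theorem is due to Batterson and
Smillie~\cite{BS}. They found an open set of {\em real} matrices on which
the Rayleigh shift fails, and we share their view of the iteration as a
dynamical system on projective space. Day~\cite{Day} found families of
small real matrices on which the Francis shift stalls. These results
concern real iterations and do not control complex perturbations. To our
knowledge, no open set of complex matrices was known on which any of the
three shifts fails.

Other eigenvalue algorithms now come with proofs. Besides~\cite{BC,ABBCS},
there are the spectral bisection methods of Banks, Garza-Vargas, Kulkarni
and Srivastava~\cite{BGKS} and of Colbrook~\cite{Colbrook}. Banks,
Garza-Vargas and Srivastava~\cite{BGS} obtained a globally convergent QR
algorithm for diagonalizable matrices. It combines exceptional shifts with
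shifts whose degree grows with the eigenvector condition number. Our
theorem shows that raising the degree of the Francis shift to any fixed
value does not suffice.

For polynomial root finding, general convergence was disproved by
McMullen~\cite{McMullen} for all purely iterative rational algorithms in
one variable, in degree at least four. It was disproved more recently for
the Weierstrass~\cite{RSS} and Ehrlich--Aberth~\cite{GSS} methods. None of
this applies to QR, whose steps are not holomorphic.

Our proof uses an idea of Fisher and Fuller~\cite{FF}, who stabilized a
matrix with nonzero leading minors by multiplying its rows by successively
smaller factors. In our setting the shifts supply these factors, and two
matrices have to be stabilized at once.

\subsection{Structure of the exposition}

Section~\ref{sec:prelim} describes the construction, reduces it to finitely
many sign conditions (Theorem~\ref{thm:crit}), and states the main results.
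The proofs follow. Section~\ref{sec:crit} proves the reduction.
Sections~\ref{sec:single} and~\ref{sec:multi} verify the sign conditions for
single and multiple shifts. Section~\ref{sec:final} deduces the main results.

\section{Preliminaries, Basic Ideas, and Main Results}\label{sec:prelim}

\subsection{Shift rules and the QR algorithm}

A matrix $H=(h_{il})\in\C^{N\times N}$ is {\em Hessenberg} if $h_{il}=0$ for
$i>l+1$. It is {\em unreduced} if, moreover, no $h_{i+1,i}$ vanishes. We write
$H_{[w]}$ for its trailing $w\times w$ block. A {\em shift rule} of
{\em degree} $k$ and {\em window} $w$ assigns to $H_{[w]}$ a monic
polynomial of degree $k$, whose roots are the shifts. We consider the
following rules.
\begin{itemize}
\item $\sF_k$ returns the characteristic polynomial of $H_{[k]}$. Thus
$\sF_1$ is the Rayleigh shift and $\sF_2$ is the Francis double shift.
\item $\sW$, the Wilkinson shift, returns $z-\rho$, where $\rho$ is the
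eigenvalue of $H_{[2]}$ nearest to $h_{NN}$. Ties will not occur on our
open sets.
\end{itemize}
To each rule we attach a period $m$ and a dimension $n=km$:
\begin{equation}\label{eq:table}
\begin{array}{l|cccc}
 \text{rule} & \text{degree} & w & m & n\\ \hline
 \sF_1 & 1 & 1 & 5 & 5\\
 \sW & 1 & 2 & 6 & 6\\
 \sF_k,\ k\ge2 & k & k & 3 & 3k
\end{array}
\end{equation}

\begin{center}
\begin{minipage}{0.87\textwidth}
\hrule\smallskip
{\bf Algorithm} {\sf Shifted\_QR}
\smallskip\hrule\smallskip
{\bf Input:} $M\in\C^{N\times N}$
\smallskip\hrule\smallskip
compute a Hessenberg matrix $H_0=Q^*MQ$, with $Q$ unitary and $Qe_1=e_1$\\
for $j=0,1,2,\ldots$\\
\hspace*{1cm} let $p_j$ be the polynomial that the rule assigns to $H_j$\\
\hspace*{1cm} factor $p_j(H_j)=Q_jR_j$ (unitary times upper triangular)\\
\hspace*{1cm} $H_{j+1}:=Q_j^*H_jQ_j$
\smallskip\hrule
\end{minipage}
\end{center}

If $p_j(H_j)$ is invertible, then $H_{j+1}=R_jH_jR_j^{-1}$ is Hessenberg and
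has its subdiagonal zeros in the same places as $H_j$.

To run the algorithm {\em with tolerance} $\tau$ means to replace by zero
every subdiagonal entry of modulus at most $\tau\|M\|$, and to halt when all
unreduced diagonal blocks have order at most $\max\{k,2\}$. Here $\|\ \|$ is
the operator norm. In practice a step is applied only to the trailing
unreduced block. This does not change the evolution of that block.

\subsection{The iteration on projective space}

Inner products are linear in their first argument. We put
$\Kr_r(A,v):=\operatorname{span}\{v,Av,\ldots,A^{r-1}v\}$, and call $v$
{\em cyclic} if these spaces exhaust the whole space. The following link
between QR and inverse iteration is classical.

\begin{lemma}\label{lem:link}
Let $H$ be Hessenberg, let $H^T=U^*AU$ with $U$ unitary, and let $v=Ue_N$.
\begin{enumerate}
\item[\bf(a)] $|h_{N,N-1}\cdots h_{N-r+1,N-r}|=\dist(A^rv,\Kr_r(A,v))$ for
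$1\le r<N$.
\item[\bf(b)] If $\dim\Kr_w(A,v)=w$, then $H_{[w]}^T$ represents the
orthogonal compression of $A$ to $\Kr_w(A,v)$.
\item[\bf(c)] If $p(H)=QR$ is invertible and $U':=U\overline Q$, then
$(Q^*HQ)^T=U'^*AU'$, and $U'e_N$ is a multiple of $p(A)^{-1}v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $(H^T)^re_N$ equals $h_{N,N-1}\cdots h_{N-r+1,N-r}\,e_{N-r}$ plus a
combination of $e_{N-r+1},\ldots,e_N$. This gives (a) and (b). For (c),
transpose $p(H)=QR$ to get $p(H^T)\overline Qe_N=R^Te_N=r_{NN}e_N$.
\end{proof}

The shift polynomial is therefore a function $p_{A,v}$ of the pair $(A,v)$,
and it is unchanged when $v$ is rescaled. For $\sF_k$ it is the monic
polynomial of degree $k$ with
\begin{equation}\label{eq:galerkin}
  p_{A,v}(A)\,v\ \perp\ \Kr_k(A,v).
\end{equation}
For $\sW$ one takes the root of the $\sF_2$ polynomial nearest to
$\ip{Av}{v}/\ip vv$.

We call $(A,v)$ {\em regular} if $\dim\Kr_w(A,v)=w$, the matrix $p_{A,v}(A)$
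is invertible and, in the case of $\sW$, one of the two roots is strictly
nearer than the other. Regularity is an open condition. At regular pairs,
$p_{A,v}$ depends real-analytically on $A$, on $v$ and on the inner product.
By Lemma~\ref{lem:link}, the algorithm iterates the map
$$
   T_A\colon[v]\mapsto[\,p_{A,v}(A)^{-1}v\,]
$$
of complex projective space.

An {\em attracting cycle} for $A$ is a list of cyclic vectors
$v_0,\ldots,v_{m-1}$ such that all pairs $(A,v_j)$ are regular,
$T_A[v_j]=[v_{j+1}]$ with $v_m:=v_0$, and the real derivative of $T_A^m$ at
$[v_0]$ is {\em stable}. By stable we always mean of spectral radius less
than~$1$.

\subsection{Cycles with prescribed shifts}\label{ss:model}

We choose the shifts first, then the operator, and the inner product last.

Let $p_0,\ldots,p_{m-1}$ be real monic polynomials of degree $k$, and put
$$
  P:=p_0\cdots p_{m-1},\qquad \cA:=\C[z]/(P-1),\qquad
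  v_j:=\frac1{p_0\cdots p_{j-1}}\in\cA .
$$
Let $A$ be multiplication by $z$ on $\cA$. The $v_j$ are units, hence cyclic
vectors, and they satisfy $v_{j+1}=p_j(A)^{-1}v_j$ and $v_m=v_0=1$.

We identify $\cA$ with the space of polynomials of degree less than $n$. For
$i\in\Z/n$, let $u_i$ be the monomial in this space whose exponent is
congruent to $w-i$. A real positive definite matrix
$G=(g(i,l))_{i,l\in\Z/n}$ defines an inner product by
$\ip{u_i}{u_l}=g(i,l)$. The points $[v_j]$ form a periodic orbit of $T_A$ as
soon as
\begin{equation}\label{eq:consistent}
   p_{A,v_j}=p_j\qquad(0\le j<m).
\end{equation}

Our starting point is the {\em unshifted case} $p_0=\cdots=p_{m-1}=z^k$. There
$$
   z^n=1,\qquad z^{-t}u_i=u_{i+t},\qquad v_j=u_{jk+w}.
$$

\begin{definition}
The matrix $G$ is a {\em seed} if, in the unshifted case, the pairs
$(A,v_j)$ are regular, \eqref{eq:consistent} holds, and the map that sends a
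real symmetric matrix to the $n$ non-leading coefficients of the polynomials
$p_{A,v_j}$ is a submersion at $G$.
\end{definition}

By the implicit function theorem, a seed extends to an analytic family of
real positive definite matrices $G(p_0,\ldots,p_{m-1})$ that satisfy
\eqref{eq:consistent} for all real $p_j$ near $z^k$. So every sequence of
small real shift polynomials is realized by a periodic orbit. We want one of
these orbits to attract.

\subsection{Linearization}

Assume that the pairs $(A,v_j)$ are regular and that \eqref{eq:consistent}
holds. Writing vectors near $v_j$ as $(1+\xi)v_j$ identifies the tangent
space at $[v_j]$ with
$$
  \cA/\C=\cX\oplus\sqrt{-1}\,\cX,\qquad \cX:=\big(\R[z]/(P-1)\big)/\R .
$$
Let $\e\in\{+1,-1\}$ and $\xi\in\cX$. For small $\nu\in\C$ with
$\bar\nu=\e\nu$, write
$$
   p_{A,(1+\nu\xi)v_j}=p_j-\nu L_j^\e(\xi)+\Oh(|\nu|^2).
$$
Since $A$ and $G$ are real, $p_{A,\bar v}$ is the conjugate of $p_{A,v}$.
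Hence $L_j^\e(\xi)$ is a real polynomial of degree less than $k$. The
derivative of $T_A^m$ at $[v_0]$ is therefore the direct sum of two
endomorphisms $\Phi^+$ and $\Phi^-$ of $\cX$. They are given by
$\Phi^\e\xi_0=\xi_m$, where
\begin{equation}\label{eq:lin}
   \xi_{j+1}=\xi_j+\frac{L_j^\e(\xi_j)}{p_j}.
\end{equation}
The sign $\e=+1$ governs real perturbations, and $\e=-1$ governs imaginary
ones.

In the unshifted case, write
$$
  \xi=\sum_{t=1}^{n-1}x_tz^{-t},\qquad y:=(x_1,\ldots,x_k)^T,\qquad
  x:=(x_{k+1},\ldots,x_{n-1})^T,
$$
and let $\delta_j\in\R^k$ be defined by
$L_j^\e(\xi_j)=\sum_{s=1}^k\delta_{j,s}z^{k-s}$. Then \eqref{eq:lin} leaves
$x$ constant and takes the form
\begin{equation}\label{eq:system}
   y_{j+1}=y_j+\delta_j,\qquad \delta_j=C_j^\e\,y_j+D_j^\e\,x
   \qquad(0\le j<m)
\end{equation}
for certain real matrices $C_j^\e$ and $D_j^\e$. We call \eqref{eq:system}
the {\em linear system} of the seed.

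\subsection{A criterion for attraction}

The unshifted orbit never attracts, because $x$ does not move. We will
make the components of $x$ contract, one group at a time, by switching on
small nonzero shifts.

A {\em schedule} consists of distinct steps
$j_1,\ldots,j_r\in\{0,\ldots,m-1\}$ and integers
$k\ge q_1\ge\cdots\ge q_r\ge1$ with sum $n-1-k$. We cut $x$ into consecutive
groups $x^{(1)},\ldots,x^{(r)}$ of these lengths, and write $[\delta]_q$ for
the last $q$ entries of a vector $\delta$.

Fix $i$ and $\e$. Prescribe $x^{(i)}$, set $x^{(l)}=0$ for $l>i$, and impose
on \eqref{eq:system} the equations
\begin{equation}\label{eq:pivot}
   \delta_0+\cdots+\delta_{m-1}=0,\qquad
   [\delta_{j_l}]_{q_l}=0\quad(l<i).
\end{equation}
This is a square linear system in $y_0,x^{(1)},\ldots,x^{(i-1)}$. When it is
nonsingular, its solution defines the {\em pivot}
$S_i^\e\in\R^{q_i\times q_i}$ by
$$
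   [\delta_{j_i}]_{q_i}=S_i^\e\,x^{(i)} .
$$

\begin{definition}\label{def:good}
A system \eqref{eq:system} is {\em good} for a schedule if
\begin{enumerate}
\item[\bf(i)] $(\Id+C^\e_{m-1})\cdots(\Id+C^\e_0)$ is stable for both signs
$\e$, and
\item[\bf(ii)] for each $i$, the eigenvalues of $S_i^+$ and $S_i^-$, taken
together, lie all in the open left half-plane or all in the open right
half-plane.
\end{enumerate}
\end{definition}

By block elimination, (i) and the invertibility of $S_1^\e,\ldots,S_{i-1}^\e$
imply that \eqref{eq:pivot} is nonsingular. So the pivots in (ii) are defined
one after the other.

\begin{remark}\label{rem:open}
Goodness is an open condition on the matrices $C_j^\e,D_j^\e$. It is
unchanged by the substitution $x\mapsto-x$. It is also unchanged by
substitutions
$$
  x^{(i)}=c_i\,\tilde x^{(i)}+\sum_{l>i}B^\e_{il}\,\tilde x^{(l)}
$$
with scalars $c_i>0$, since these only multiply $S_i^\e$ by $c_i$.
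\end{remark}

\begin{theorem}\label{thm:crit}
Suppose that the linear system of a seed is good for some schedule. Then
there are real $p_0,\ldots,p_{m-1}$, arbitrarily close to $z^k$, for which
$v_0,\ldots,v_{m-1}$ is an attracting cycle with respect to the inner product
$G(p_0,\ldots,p_{m-1})$.
\end{theorem}

The proof is in Section~\ref{sec:crit}. In Sections~\ref{sec:single}
and~\ref{sec:multi} we show that the hypothesis can be met.

\begin{proposition}\label{prop:seeds}
Each rule in \eqref{eq:table} has a seed whose linear system is good for
some schedule.
\end{proposition}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Fix a rule in \eqref{eq:table} and let $N\ge n$. There are a constant $c>0$
and a bounded open set $\cU\subset\C^{N\times N}$, containing real matrices,
with the following property. For every input $M\in\cU$ of
{\sf Shifted\_QR} and every $j\ge0$, the last $n-1$ subdiagonal entries of
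$H_j$ have modulus at least $c$. This remains true if subdiagonal entries of
modulus less than $c$ are replaced by zero during the iteration.
\end{theorem}

\begin{corollary}\label{cor:cost}
For each rule in \eqref{eq:table} and each $N\ge n$ there is $\tau_0>0$ such
that the following holds. Let $M$ be drawn from any nondegenerate Gaussian
distribution on $\C^{N\times N}$ or on $\R^{N\times N}$. Then
{\sf Shifted\_QR} with tolerance $\tau\le\tau_0$ has a positive probability
of never halting. In particular, its average cost is infinite.
\end{corollary}

An {\em exceptional rule} for $\sF_k$ is a shift rule of degree at most $k$
and window $k+1$ with two properties. Its coefficients are continuous
semialgebraic functions on the space of all Hessenberg matrices of order
$k+1$, and they are invariant under diagonal unitary similarities. The rule
$\sF_k$ is itself an example. So are the customary ad hoc shifts built from
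$h_{NN}$ and the moduli of the last $k$ subdiagonal entries.

\begin{theorem}\label{thm:exc}
Let $k\ge1$, and let $n$ be the dimension attached to $\sF_k$. Modify
{\sf Shifted\_QR} so that its first $\ell$ steps use prescribed exceptional
rules and all later steps use $\sF_k$. Then there is a nonempty open subset
of $\C^{n\times n}$ on which all subdiagonal entries of all iterates are
bounded away from zero. If the exceptional rules return real polynomials on
real matrices, this set can be taken to contain real matrices.
\end{theorem}

These three statements are proved in Section~\ref{sec:final}.

\section{Proof of Theorem~\ref{thm:crit}}\label{sec:crit}

\subsection{A flag of subspaces}

For small $\sigma=(\sigma_1,\ldots,\sigma_r)\in\R^r$ put
$$
  \psi_l:=z^{q_l}-\sigma_l,\qquad p_{j_l}:=z^{k-q_l}\psi_l,
$$
and let $p_j:=z^k$ at the steps outside the schedule. We use the inner
product $G(p_0,\ldots,p_{m-1})$. For $0\le i\le r$ define
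$$
  \Lambda_i:=z^k\psi_1\cdots\psi_i,\qquad
  \cX_i:=\Big\{\frac f{\Lambda_i}\ :\ f\in\R[z],\ \deg f<\deg\Lambda_i\Big\}.
$$
Each $\Lambda_i$ is a unit of $\cA$ and has degree at most $n-1$. Suppose
that $f/\Lambda_i$ equals a constant $c$ in $\cA$. Then $P-1$ divides
$f-c\Lambda_i$, which forces $c=0$ and $f=0$. Hence the $\cX_i$ are subspaces
of $\cX$. Since $\deg\Lambda_r=n-1$, we have
$\cX_0\subset\cdots\subset\cX_r=\cX$.

Every $\xi\in\cX$ has a unique expression
$$
  \xi=\sum_{l=0}^r\frac{f_l}{\Lambda_l},\qquad
  \deg f_0<k,\quad \deg f_l<q_l\ \ (l\ge1).
$$
We take as coordinates $y,x^{(1)},\ldots,x^{(r)}$ the coefficients of
$f_0,f_1,\ldots,f_r$, listed by decreasing degree. At $\sigma=0$ these are
the coordinates of \eqref{eq:system}. In these coordinates all the maps in
\eqref{eq:lin} depend analytically on $\sigma$. If
$\xi=f/\Lambda_i\in\cX_i$, then $f_i$ is the remainder of $f$
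modulo~$\psi_i$.

When $\sigma_l=0$ for all $l>i$, every $p_j$ divides $\Lambda_i$. The
increments in \eqref{eq:lin} then lie in $\cX_i$, so $\cX_i$ is invariant
under $\Phi^\e$.

\subsection{Pivots for nonzero shifts}

Fix $i\ge1$ and $\e$, and assume that $\sigma_l=0$ for $l\ge i$. Given
$\xi_0\in\cX_i$, let $\xi_j$ be the solution of \eqref{eq:lin}, and put
$L_j:=L_j^\e(\xi_j)$. For $l<i$, divide with remainder:
$L_{j_l}=a_l\psi_l+b_l$. Consider the linear equations
\begin{equation}\label{eq:deformed}
   b_l=0\quad(l<i),\qquad
   \sum_{l<i}z^{q_l}a_l+\sum_{j\notin\{j_1,\ldots,j_{i-1}\}}L_j=0 .
\end{equation}
They imply $\Phi^\e\xi_0=\xi_0$, because $b_l=0$ gives
$L_{j_l}/p_{j_l}=z^{q_l}a_l/z^k$.

There are $\dim\cX_{i-1}$ scalar equations in \eqref{eq:deformed}. Their
coefficients are continuous in $\sigma$, and at $\sigma=0$ they are
equivalent to \eqref{eq:pivot}. For small $\sigma$ they therefore have
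exactly one solution $\xi_0\in\cX_i$ with a given component $x^{(i)}$. For
this solution, let $S_i^\e(\sigma)\,x^{(i)}$ be the coefficient vector of
$L_{j_i}\bmod z^{q_i}$. The matrix $S_i^\e(\sigma)$ is continuous in
$\sigma$, and $S_i^\e(0)=S_i^\e$.

Fix a box around $\sigma=0$, as small as we please, in which all the
$S_i^\e(\sigma)$ are defined and have their eigenvalues in the half-planes of
Definition~\ref{def:good}(ii). All choices below are made inside this box.

\subsection{Switching on the shifts}

We prove the following claim by induction on $i$. {\em There are nonzero
$\sigma_1,\ldots,\sigma_i$ such that, when the remaining $\sigma_l$ are zero,
the restrictions of $\Phi^+$ and $\Phi^-$ to $\cX_i$ are stable.} The case
$i=0$ is Definition~\ref{def:good}(i), and the case $i=r$ is the theorem.

Fix $\sigma_1,\ldots,\sigma_{i-1}$ as in the claim for $i-1$, and let
$\sigma_i=s$ vary. For $\xi_0\in\cX_i$ we have
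$\Phi^\e\xi_0-\xi_0=\sum_jL_j/p_j$. All terms of this sum lie in $\cX_{i-1}$
except
$$
   \frac{L_{j_i}}{p_{j_i}}
   =\frac{L_{j_i}\,z^{q_i}\,\psi_1\cdots\psi_{i-1}}{\Lambda_i}.
$$
Modulo $\psi_i$ we have $z^{q_i}\equiv s$. For $l<i$ we have $q_l\ge q_i$,
and hence $\psi_l\equiv-\sigma_l+sz^{q_l-q_i}$. So the component $x^{(i)}$ of
$\Phi^\e\xi_0-\xi_0$ is the coefficient vector of
\begin{equation}\label{eq:drift}
   s\,\varpi\,\big(L_{j_i}\bmod z^{q_i}\big)+\Oh(s^2),
   \qquad \varpi:=\prod_{l<i}(-\sigma_l)\ne0 .
\end{equation}

At $s=0$, the space $\cX_i$ is the direct sum of $\cX_{i-1}$ and the solution
space of \eqref{eq:deformed}. On the first summand $\Phi^\e$ acts by a stable
matrix $\Phi_0^\e$. On the second it is the identity, and $x^{(i)}$ serves as
a coordinate. We keep this splitting of the coordinate space as $s$ varies.
By \eqref{eq:drift},
$$
  \Phi^\e|_{\cX_i}=
  \begin{pmatrix}
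   \Phi_0^\e+\Oh(s) & \Oh(s)\\
   \Oh(s) & \Id+s\varpi S^\e+\Oh(s^2)
  \end{pmatrix},
  \qquad S^\e:=S_i^\e(\sigma_1,\ldots,\sigma_{i-1},0,\ldots,0).
$$
For small $s$, the eigenvalues close to those of $\Phi^\e_0$ stay inside the
unit circle. Taking the Schur complement of the upper left block shows that
the other $q_i$ eigenvalues are
$$
   1+s\varpi\mu+o(s),
$$
where $\mu$ runs over the eigenvalues of $S^\e$. The real parts of all these
$\mu$, for both values of $\e$, have the same sign. Choose $s$ small and such
that $s\varpi\operatorname{Re}\mu<0$. Then all eigenvalues have modulus less
than $1$, which completes the induction. \qed

\section{Seeds for single shifts}\label{sec:single}

\subsection{A test by minors}

When $k=1$ we have $m=n$, the $C_j^\e$ are scalars, and the $D_j^\e$ are
rows. We use the schedule $j_i=i+1$, $q_i=1$ for $1\le i\le n-2$.

\begin{lemma}\label{lem:minors}
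Suppose that $(1+C_0^\e)(1+C_1^\e)=0$ for both signs. Put
$Y^\e:=D_1^\e+(1+C_1^\e)D_0^\e$, and let $R^\e$ be the square matrix with
rows
$$
   C_j^\e\,Y^\e+D_j^\e,\qquad j=2,\ldots,n-1 .
$$
If corresponding leading principal minors of $R^+$ and $R^-$ are nonzero and
have the same sign, then the system is good.
\end{lemma}

\begin{proof}
The product in Definition~\ref{def:good}(i) is zero. Moreover $y_2=Y^\e x$
whatever $y_0$ is, so the first equation in \eqref{eq:pivot} serves only to
determine $y_0$. If $\delta_2=\cdots=\delta_{j-1}=0$, then $y_j=y_2$ and
$\delta_j=(C_j^\e Y^\e+D_j^\e)x$. Hence $S_i^\e$ is the $i$th pivot of Gaussian
elimination on $R^\e$, that is, the quotient of its leading principal minors
of orders $i$ and $i-1$.
\end{proof}

In applying the lemma we may multiply the rows of $R^\e$ by nonzero constants
that do not depend on $\e$.

\subsection{The Rayleigh shift}\label{ss:rayleigh}

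We first compute the linear system of $\sF_k$ for any $k$, since it is needed
again in Section~\ref{sec:multi}. Consider step $j$ of the unshifted case, and
put $a:=jk$. Then $A^kv_j=u_a$, and $\Kr_k(A,v_j)$ is spanned by
$u_{a+1},\ldots,u_{a+k}$. Let $\Gamma_j$ be the Gram matrix of these $k$
vectors. By \eqref{eq:galerkin}, the non-leading coefficients of $p_{A,v_j}$
form the vector $-\Gamma_j^{-1}\big(g(a,a+s)\big)_{s=1}^k$. So
\eqref{eq:consistent} amounts to
\begin{equation}\label{eq:seedF}
   g(jk,jk+s)=0\qquad(0\le j<m,\ 1\le s\le k).
\end{equation}
Since $m\ge3$, these are $n$ different entries of the symmetric matrix $G$.
Where they vanish, the derivative of the coefficients with respect to them is
block diagonal, with blocks $-\Gamma_j^{-1}$. Hence every positive definite
$G$ satisfying \eqref{eq:seedF} is a seed.

At the vector $(1+\nu\xi)v_j$, condition \eqref{eq:galerkin} reads
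$$
  \Big\langle(1+\nu\xi)\Big(u_a-\nu\sum_{s'}\delta_{j,s'}u_{a+s'}\Big),\
  (1+\nu\xi)u_{a+s}\Big\rangle=\Oh(|\nu|^2).
$$
The terms of first order give
\begin{equation}\label{eq:rows}
  (\Gamma_j\delta_j)_s=\sum_{t=1}^{n-1}
  \big(g(a+t,a+s)+\e\,g(a,a+s+t)\big)\,x_t ,
\end{equation}
where $(x_1,\ldots,x_k)^T=y_j$.

Now let $k=1$ and $n=5$. With indices $0,\ldots,4$, take
$$
 G=\begin{pmatrix}
 6&0&2&-1&0\\ 0&1&0&-2&0\\ 2&0&1&0&1\\ -1&-2&0&6&0\\ 0&0&1&0&6
 \end{pmatrix}.
$$
Eliminating the indices $1$ and $2$ leaves a Schur complement with leading
minors $2,3,7$. So $G$ is positive definite, and it is a seed by
\eqref{eq:seedF}. Formula \eqref{eq:rows} yields
$$
\begin{array}{rcrcl}
 \delta_0&=&(1+2\e)\,y_0&+&(-\e,\ -2,\ 6\e)\,x,\\
 \delta_1&=&(1-2\e)\,y_1&+&(0,\ 1,\ 2+\e)\,x,\\
 6\delta_2&=&(6+\e)\,y_2&+&(2\e,\ -1,\ -2+\e)\,x,\\
 6\delta_3&=&(6-\e)\,y_3&+&(-2\e,\ 0,\ 1+6\e)\,x,\\
 6\delta_4&=&6\,y_4&+&(\e,\ 2,\ -1+6\e)\,x.
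\end{array}
$$
We have $(2+2\e)(2-2\e)=0$, so Lemma~\ref{lem:minors} applies. We find
$Y^+=(0,1,3)$, $Y^-=(4,-7,-23)$, and
$$
 6R^+=\begin{pmatrix}2&6&20\\-2&5&22\\1&8&23\end{pmatrix},\qquad
 6R^-=\begin{pmatrix}18&-36&-118\\30&-49&-166\\23&-40&-145\end{pmatrix}.
$$
The leading minors are $2,\,22,\,-134$ and $18,\,198,\,-2168$. Their signs
agree, which proves Proposition~\ref{prop:seeds} for $\sF_1$.

\subsection{The Wilkinson shift}\label{ss:wilk}

Here $n=6$ and $v_j=u_{j+2}$. With indices $0,\ldots,5$ taken modulo $6$, put
$$
 \alpha=(1,-1,1,-2,1,-1),\qquad \beta=(2,2,-1,2,2,-1),\qquad d=(0,0,0,1,0,0).
$$
For small $\eta>0$ define a symmetric matrix $G$ by
\begin{gather*}
 g(j,j)=1+\eta d_j,\qquad g(j,j+1)=\eta\alpha_j,\qquad g(j,j+3)=\eta\beta_j,\\
 g(j,j+2)=\frac{g(j,j+1)\,g(j+1,j+2)}{g(j+1,j+1)} .
\end{gather*}
It is positive definite, being close to $\Id$. For a fixed step $j$ let
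$$
 \theta:=\frac{g(j,j+1)}{g(j+1,j+1)},\quad
 \phi:=\frac{g(j+1,j+2)}{g(j+1,j+1)},\quad
 a:=u_j-\theta u_{j+1},\quad b:=u_{j+2}-\phi u_{j+1}.
$$
The vector $a=A(A-\theta)v_j$ is orthogonal to $u_{j+1}$ and $u_{j+2}$. So
the $\sF_2$ polynomial at $v_j$ is $z(z-\theta)$. The Rayleigh quotient of
$v_j$ has the sign of $\alpha_{j+1}$, which is opposite to the sign of
$\theta$. It is therefore strictly nearer to $0$ than to $\theta$, and the
Wilkinson shift is $0$.

Now vary the data, and let the two roots become $\rho$ and $\theta+\rho'$. To
first order,
\begin{equation}\label{eq:varW}
  (z-\rho)(z-\theta-\rho')\,u_{j+2}
  =a+\rho\,\theta\,u_{j+2}-(\rho+\rho')\,u_{j+1}.
\end{equation}
We test \eqref{eq:galerkin} against $b$, which satisfies
$\ip{u_{j+1}}b=0$ and $\ip{u_{j+2}}b=\|b\|^2$.

If only $g(j,j+2)$ varies, this gives
$\partial\rho/\partial g(j,j+2)=-1/(\theta\|b\|^2)\ne0$. The other entries
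$g(l,l+2)$ play no role at step $j$. Hence $G$ is a seed.

If instead $v_j$ is replaced by $(1+\nu\xi)v_j$, then $\rho=\nu\delta_j$ to
first order, and both \eqref{eq:varW} and $b$ are multiplied by $1+\nu\xi$. We
obtain
\begin{equation}\label{eq:rowsW}
  -\theta\|b\|^2\,\delta_j=\ip{\xi a}{b}+\e\ip{a}{\xi b}.
\end{equation}
Up to $\Oh(\eta^2)$, we have $\theta\|b\|^2=\eta\alpha_j$ and
$$
\begin{array}{c|ccccc}
 t&1&2&3&4&5\\ \hline
 \ip{z^{-t}a}{b}&-\eta\alpha_j&1+\eta d_{j+2}&\eta\alpha_{j+2}&0&\eta\beta_{j+2}\\
 \ip{a}{z^{-t}b}&\eta\beta_j&0&\eta\alpha_{j+5}&1+\eta d_j&-\eta\alpha_{j+1}
\end{array}
$$
Substitute $x_2=\eta X-\e x_4$ and put $\tilde x:=-(X,x_3,x_4,x_5)^T$. As
$\eta\to0$, the system \eqref{eq:rowsW} converges to
$$
  \alpha_j\delta_j=(\alpha_j-\e\beta_j)\,y_j+
  \big(1,\ \alpha_{j+2}+\e\alpha_{j+5},\ \e(d_j-d_{j+2}),\
  \beta_{j+2}-\e\alpha_{j+1}\big)\,\tilde x .
$$
By Remark~\ref{rem:open} it suffices to show that this limit is good. Written
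out, it is
$$
\begin{array}{rcrcl}
 \delta_0&=&(1-2\e)\,y_0&+&(1,\ 1-\e,\ 0,\ -1+\e)\,\tilde x,\\
 -\delta_1&=&(-1-2\e)\,y_1&+&(1,\ -2+\e,\ -\e,\ 2-\e)\,\tilde x,\\
 \delta_2&=&(1+\e)\,y_2&+&(1,\ 1-\e,\ 0,\ 2+2\e)\,\tilde x,\\
 -2\delta_3&=&(-2-2\e)\,y_3&+&(1,\ -1+\e,\ \e,\ -1-\e)\,\tilde x,\\
 \delta_4&=&(1-2\e)\,y_4&+&(1,\ 1-2\e,\ 0,\ 2+\e)\,\tilde x,\\
 -\delta_5&=&(-1+\e)\,y_5&+&(1,\ -1+\e,\ 0,\ 2-\e)\,\tilde x.
\end{array}
$$
Again $(1+C_0^\e)(1+C_1^\e)=(2-2\e)(2+2\e)=0$. We find $Y^+=(3,1,1,-1)$ and
$Y^-=(-1,3,-1,-3)$. After multiplying row $j$ by $\alpha_j$, the matrices
$R^+$ and $R^-$ become
$$
 \begin{pmatrix}7&2&2&2\\-11&-4&-3&2\\-2&-2&-1&4\\1&0&0&1\end{pmatrix}
 \qquad\text{and}\qquad
 \begin{pmatrix}1&2&0&0\\1&-2&-1&0\\-2&12&-3&-8\\3&-8&2&9\end{pmatrix}.
$$
Their leading minors are $7,\,-6,\,4,\,4$ and $1,\,-4,\,28,\,76$. The signs
agree, so Lemma~\ref{lem:minors} proves Proposition~\ref{prop:seeds}
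for~$\sW$.

\section{Seeds for multiple shifts}\label{sec:multi}

Let $k\ge2$, $m=3$ and $n=3k$. We use the schedule $(j_1,q_1)=(1,k)$,
$(j_2,q_2)=(2,k-1)$. Thus
$$
  x^{(1)}=(x_{k+1},\ldots,x_{2k})^T,\qquad
  Z:=x^{(2)}=(x_{2k+1},\ldots,x_{3k-1})^T .
$$

\subsection{The seed}

The matrix $G$ depends on four positive parameters
$\zeta,\kappa,\gamma,\Theta$. Its diagonal entries are
$$
 g(i,i)=\begin{cases}
  1 & 0\le i\le k,\\
  \kappa & k+1\le i\le 2k,\\
  \Theta & i=2k+1,\\
  8\kappa & 2k+2\le i\le 3k-1.
 \end{cases}
$$
Up to symmetry, its nonzero off-diagonal entries are
\begin{gather*}
 g(0,k+1)=2,\qquad g(0,2k-1)=\zeta,\qquad g(0,2k+1)=\gamma,\qquad
 g(k,2k+1)=-2\kappa,\\
 g(k+s-1,\,2k+s)=2\kappa\qquad(2\le s\le k-1).
\end{gather*}
For $k=2$ the first two positions coincide, and that entry is $2+\zeta$.
Condition \eqref{eq:seedF} holds by inspection.

To check positivity, first omit the index $2k+1$. Eliminating the indices
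$2k+2,\ldots,3k-1$ lowers some diagonal entries from $\kappa$ to $\kappa/2$.
The only off-diagonal entries left are $g(0,k+1)$ and $g(0,2k-1)$. So this
submatrix is positive definite when $\zeta\le1$ and $\kappa>18$. Then $G$ is
positive definite, and hence a seed, for all sufficiently large $\Theta$.

\subsection{Its linear system}

Let $J$ and $J'$ be the $k\times k$ matrices with ones in the positions
$(s,t)$ where $s+t=k+1$ and $s+t=2k-1$, respectively, and zeros elsewhere.
Put $E:=\e J$, so that $E^2=\Id$. We evaluate \eqref{eq:rows} at the three
steps. The matrices $B_1,\ldots,B_6$ below do not depend on $\gamma$
or~$\Theta$.

At step $0$ we have $\Gamma_0=\Id$. The entry $\gamma$ occurs only where
$s+t=2k+1$, and
$$
  \delta_0=(\Id+2E+\e\zeta J')\,y_0+(\gamma E+B_1)\,x^{(1)}+B_2Z .
$$
At step $1$ we have $\Gamma_1=\kappa\,\Id$, and
$$
  \delta_1=(\Id-2E)\,y_1+B_3\,x^{(1)}+\kappa^{-1}B_4Z .
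$$
The only nonzero entry of $G$ that multiplies $Z$ here is $g(k,k)=1$, so $B_4$
does not depend on $\kappa$. At step $2$,
$$
  \delta_2=y_2+\Gamma_2^{-1}\big(B_5\,x^{(1)}+B_6Z\big),
$$
where
$$
  (B_6Z)_s=2\kappa Z_{s-1}+\e\kappa Z_{k-s}\quad(2\le s\le k-1),\qquad
  (B_6Z)_k=2Z_1+\zeta Z_{k-1}.
$$
The matrix $\Gamma_2$ is $\diag(\Theta,8\kappa,\ldots,8\kappa,1)$ with
$\gamma$ added in the positions $(1,k)$ and $(k,1)$. As $\Theta\to\infty$, its
inverse tends to $\diag(0,\frac1{8\kappa},\ldots,\frac1{8\kappa},1)$.

Substitute $x^{(1)}=\gamma^{-1}(X-EB_2Z)$. Let first $\Theta$, then $\gamma$,
and then $\kappa$ tend to infinity. The iterated limit of the system is
\begin{equation}\label{eq:limitF}
\begin{split}
  \delta_0&=(\Id+2E+\e\zeta J')\,y_0+EX,\\
  \delta_1&=(\Id-2E)\,y_1,\\
  \delta_2&=y_2+BZ,
\end{split}
\end{equation}
where
$$
  (BZ)_1=0,\qquad (BZ)_s=\tfrac14Z_{s-1}+\tfrac\e8Z_{k-s}\ \ (2\le s\le k-1),
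  \qquad (BZ)_k=2Z_1+\zeta Z_{k-1}.
$$
By Remark~\ref{rem:open}, it suffices to show that \eqref{eq:limitF} is good
for some $\zeta\in(0,1]$.

\subsection{The pivots}

First take $\zeta=0$. The product in Definition~\ref{def:good}(i) is
$2(2\,\Id-2E)(2\,\Id+2E)=0$. For $Z=0$, the solution with $y_3=y_0$ satisfies
$$
  y_1=2(\Id+E)\,y_0+EX,\qquad y_0=4(\Id-E)\,y_1 .
$$
Hence $y_1=EX$ and $\delta_1=(E-2\,\Id)X$. So $S_1^\e=E-2\,\Id$, whose
eigenvalues are $-1$ and $-3$. By continuity, for small $\zeta>0$ the product
is still stable and the eigenvalues of $S_1^\pm$ still have negative real
parts. Fix such a $\zeta$.

For the second pivot we impose $\delta_1=0$. Since $\Id-2E$ is invertible,
this gives $y_1=0$. Then $y_2=0$ and $\delta_2=BZ$, so $S_2^\e$ consists of
the last $k-1$ rows of $B$. For $k=2$ it is the number $2+\zeta$. For $k\ge3$
it is block lower triangular. One diagonal block is $\frac14\Id$ plus
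$\frac\e8$ times the reversal matrix of order $k-2$, and the other is the
number $\zeta$. Its eigenvalues therefore belong to
$\{\frac18,\frac38,\zeta\}$. In all cases they are positive.

This completes the proof of Proposition~\ref{prop:seeds}. \qed

\section{Proofs of the main results}\label{sec:final}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:cost}}

Theorem~\ref{thm:crit} and Proposition~\ref{prop:seeds} provide an attracting
cycle. In a real orthonormal basis of $\cA$, it consists of real vectors
$v_j$ for a real $n\times n$ matrix $A$ with $P(A)=\Id$.

\medskip\noindent{\em Raising the dimension.}
Let $\Delta$ be a real diagonal matrix of order $N-n$ whose diagonal entries
$\lambda$ are distinct and satisfy $|P(\lambda)|>1$. Put
$\hat A:=A\oplus\Delta$ and $\hat v_j:=v_j\oplus0$. The pairs
$(\hat A,\hat v_j)$ are regular and form a periodic orbit. The derivative of
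$T_{\hat A}^m$ at $[\hat v_0]$ is block triangular. Its diagonal blocks are
the derivative of $T_A^m$ and the matrix $P(\Delta)^{-1}$, so it is stable.

\medskip\noindent{\em A trapping region.}
In a chart at $[\hat v_0]$, choose a norm for which this derivative is a
contraction. A small closed ball $\mathcal B$ around $[\hat v_0]$ is then
mapped into its interior by $T_{\hat A}^m$. By compactness, if $\mathcal B$ is
small enough, there is $\varrho>0$ with the following property. For all
complex matrices $A_0,A_1,\ldots$ within distance $\varrho$ of $\hat A$, and
every starting point in $\mathcal B$, the orbit under
$T_{A_0},T_{A_1},\ldots$ returns to $\mathcal B$ every $m$ steps. Moreover,
all the pairs it visits lie in a fixed compact set of regular pairs with
$\dim\Kr_n=n$.

On this compact set, the distances in Lemma~\ref{lem:link}(a) are bounded
above and bounded away from zero for $r\le n-1$. So the last $n-1$ subdiagonal
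entries of the corresponding Hessenberg matrices have modulus at least some
$c>0$. We may assume that $Nc\le\varrho/2$.

\medskip\noindent{\em The set $\cU$.}
Choose a real unit vector $v$ with $[v]\in\mathcal B$ that is cyclic for
$\hat A$. For instance, normalize $v_0\oplus(s,\ldots,s)$ with $s>0$ small.
Orthonormalize $v,\hat Av,\ldots,\hat A^{N-1}v$, and let $U$ have the
resulting vectors as columns, in reverse order. Then
$M_*:=(U^*\hat AU)^T$ is a real unreduced Hessenberg matrix, and $Ue_N=v$.

For $M$ near $M_*$, the matrix $Q$ in the first line of {\sf Shifted\_QR} is
obtained by orthonormalizing $e_1,Me_1,\ldots,M^{N-1}e_1$, up to the phases of
its columns. These phases affect neither the shifts nor the moduli of the
entries of the iterates. We may therefore assume that $H_0\to M_*$ as
$M\to M_*$. Let $\cU$ be an open ball around $M_*$ in $\C^{N\times N}$ on
which $\|H_0-M_*\|<\varrho/2$.

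For $M\in\cU$, the matrix $A':=UH_0^TU^*$ is within $\varrho/2$ of $\hat A$.
By Lemma~\ref{lem:link}, the algorithm follows the orbit of $[v]$ under
$T_{A'}$, and this orbit is trapped. Replacing a subdiagonal entry of modulus
less than $c$ by zero changes $A'$ by less than $c$ and leaves the current
vector unchanged. This happens at most once in each position. So $A'$ stays
within $\varrho$ of $\hat A$, and the theorem follows.

\medskip
For the corollary, choose $\tau_0$ with $\tau_0\|M\|<c$ on $\cU$. For inputs
in $\cU$, the trailing unreduced block always has order at least
$n>\max\{k,2\}$, so the algorithm never halts. The sets $\cU$ and
$\cU\cap\R^{N\times N}$ are nonempty and open in their respective spaces, so
they have positive Gaussian measure. \qed

\begin{remark}
For the Wilkinson shift with $N=6$, the seed can be taken arbitrarily close to
$\Id$, the shifts arbitrarily close to $0$, and $[v]=[v_0]$. Then $M_*$ tends
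to the cyclic permutation matrix. Thus every neighborhood of this unitary
matrix, whose eigenvalues are well separated and perfectly conditioned,
contains a nonempty open set on which the Wilkinson shift fails.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:exc}}

Let $\K=\R$ if the exceptional rules are real on real matrices, and $\K=\C$
otherwise. An exceptional rule defines a polynomial $\varphi_{A,v}$ for every
pair with $\dim\Kr_{k+1}(A,v)=k+1$. Its coefficients are continuous and
semialgebraic in $(A,v)$, and they are bounded when $A$ is fixed.

\begin{lemma}\label{lem:pull}
Let $\Omega\subset\C^{n\times n}\times\C^n$ be an open set of pairs $(A,v)$
with $v$ cyclic, and suppose that it contains a pair over $\K$. Then the same
is true of
$$
 \Omega':=\big\{(A,u)\ :\ u\text{ is cyclic},\ \varphi_{A,u}(A)\text{ is
 invertible},\ \big(A,\varphi_{A,u}(A)^{-1}u\big)\in\Omega\big\}.
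$$
\end{lemma}

\begin{proof}
The set $\Omega'$ is open by continuity. Take $(A,v)\in\Omega$ over $\K$ such
that $A$ has simple spectrum. Let $p$ be a monic polynomial over $\K$ of the
same degree as the rule. The vector $p(A)v$ has at least $n-k\ge k+1$ nonzero
components in an eigenbasis of $A$. So the map $p\mapsto\varphi_{A,p(A)v}$ is
everywhere defined, continuous and bounded. By Brouwer's theorem it has a
fixed point $p$. Put $u:=p(A)v$. If $p(A)$ is invertible, then
$(A,u)\in\Omega'$.

It remains to show that the pairs $(A,v)$ having a fixed point with $p(A)$
singular form a set with empty interior. For such a pair, $\K^n$ is the direct
sum of the invariant subspaces $V:=\operatorname{im}p(A)$ and $V':=\ker p(A)$.
Let $d:=\dim V'\ge1$. We count parameters over $\K$.
\begin{itemize}
\item The subspaces $V$ and $V'$, the restriction $A|_V$, and the vector
$u\in V$ account for $2d(n-d)+(n-d)^2+(n-d)$ parameters. They determine
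$p=\varphi_{A,u}$, and hence also the component of $v$ in $V$.
\item The restriction $A|_{V'}$ has distinct eigenvalues, all of them roots of
$p$. It accounts for at most $d^2-d$ parameters.
\item The component of $v$ in $V'$ accounts for $d$ parameters.
\end{itemize}
The total is at most $n^2+n-d$. All the maps involved are semialgebraic, so
these pairs form a semialgebraic set of positive codimension.
\end{proof}

The previous subsection, with $N=n$, gives an open set of pairs whose
$\sF_k$ orbits are trapped, and this set contains real pairs. Apply
Lemma~\ref{lem:pull} to the $\ell$ exceptional rules in reverse order. We
obtain a pair over $\K$ such that all nearby pairs reach the trapping region
after the $\ell$ exceptional steps, passing only through cyclic vectors. On a
compact neighborhood of this pair, the subdiagonal entries of the first $\ell$
iterates are bounded away from zero as well. We pass from pairs to input
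matrices as in the construction of $\cU$. \qed

\end{document}
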